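# A Dichotomy for Smooth Subset Selection Criteria, and the Criterion Minimized by the Debiased ℓ₁ Solution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subset selection minimizes the residual energy plus a price for the selected atoms. We ask which prices admit an exact solution in polynomial time when the dictionary is incoherent. A price is here a function of the Gram matrix $G$ of the selected atoms, each taken with the sign of its weight. It equals one on a single atom, adds over mutually orthogonal groups, and has a continuous second derivative bounded in proportion to the number of atoms. For dictionaries whose total cumulative coherence is below any fixed $0<\mu\le 1/2$, we prove a dichotomy. The price $\mathbf 1^TG^{-1}\mathbf 1$ gives a problem solvable in polynomial time. Every other price gives a problem that is NP-hard, even with an error of some fixed fraction of the signal energy. Smoothness cannot be weakened to Lipschitz continuity.**

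**The exceptional criterion is minimized by solving the $\ell_1$-penalized least squares problem and refitting on its support. In a redundant dictionary of mutual coherence $M$, this point is optimal among vectors with at most $\frac12(1+1/M)$ nonzero entries, whenever the $\ell_1$ solution is itself that sparse. Beyond this bound it may minimize no penalized least squares criterion at all.**

***Index Terms*—Basis pursuit, debiasing, Lasso, mutual coherence, NP-hardness, sparse representations, subset selection.**

## I. Introduction

A standard way to approximate a signal $b$ by a few columns of a matrix $A$ is to charge a fixed price for each column used:

$$\min_x\ \|b-Ax\|_2^2+h^2\|x\|_0 .\tag{P$_0$}$$

This problem is NP-hard [4], [5], and it is usually replaced by the convex program

$$\min_x\ \tfrac12\|b-Ax\|_2^2+h\|x\|_1,\qquad h>0.\tag{QP}$$

Since (QP) shrinks the weights, one often keeps only its support and recomputes the weights by least squares [8], [9]. We call the result the *debiased point*. Fuchs [1, Sec. VI-B] remarks that no criterion is known to be optimized by this point.

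That remark suggests a broader question. The price in (P$_0$) ignores the angles between the selected atoms. A price that uses these angles can be almost equal to $\|x\|_0$ in an incoherent dictionary, and it still leaves the weights unshrunk. Which prices of this kind can be handled exactly in polynomial time?

We answer this question for smooth additive prices and dictionaries of small cumulative coherence. Unless P = NP, there is exactly one such price, and the debiased point is the corresponding optimum. The price is the squared norm of the vector $d$ that Fuchs uses to decide whether a representation is recoverable. Our main result is the uniqueness: any smooth additive modification of this price, however small, makes the problem NP-hard.

Section II defines the criteria, and Section III recalls the properties of (QP) that we need. Section IV identifies the criterion minimized by the debiased point, including in redundant dictionaries. Section V proves the dichotomy. Section VI compares the results with earlier work.

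## II. Problem Formulation

### A. Dictionaries

The $(n,m)$-matrix $A$ has columns $a_j$ of unit Euclidean norm. Its mutual coherence is

$$M=\max_{i\ne j}|a_i^Ta_j|.\tag{1}$$

For redundant dictionaries we use the sparsity condition of [1], with equality allowed:

$$\|x\|_0\le \tfrac12\left(1+\tfrac1M\right).\tag{2}$$

To treat all $x$ and all $b$ at once, we bound the cumulative coherence [3] of the whole dictionary. For a matrix $E$, put $\|E\|=\max_i\sum_j|E_{ij}|$. For symmetric $E$ this bounds the spectral norm. Given $0<\mu\le1/2$, let $\mathcal G_\mu$ be the set of symmetric matrices $G$, of any order, with unit diagonal and

$$\|G-I\|<\mu .$$

Their eigenvalues lie in $(1-\mu,1+\mu)$. In each order, $\mathcal G_\mu$ is convex and open among the symmetric matrices with unit diagonal.

### B. Prices

A *pattern* is a vector $\sigma\in\{-1,0,1\}^m$, and the pattern of $x$ is $\operatorname{sign}x$. Let $A_\sigma$ have the columns $\sigma_ja_j$ with $\sigma_j\ne0$. For a symmetric matrix $G$, let $G_\sigma$ have the entries $\sigma_i\sigma_jG_{ij}$, with $i,j$ in the support of $\sigma$. If $G=A^TA$, then $G_\sigma=A_\sigma^TA_\sigma$.

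A *smooth additive price* is a function $\Pi:\mathcal G_\mu\to\mathbb R$ with the following properties.

- **(A)** It is unchanged by reordering the atoms, equals $0$ on the empty matrix and $1$ on the matrix of order one, and satisfies $\Pi(G\oplus G')=\Pi(G)+\Pi(G')$.
- **(S)** It is twice continuously differentiable in each order $k$, and $|D^2\Pi(G)[E,E]|\le Ck\|E\|^2$ for all symmetric $E$ with zero diagonal. The constant $C$ does not depend on $k$ or $G$.

Property (A) says that orthogonal subproblems are priced independently. The factor $k$ in (S) is the growth that (A) produces on direct sums. The associated criterion is

$$F_\Pi(x)=\|b-Ax\|_2^2+h^2\,\Pi\big((A^TA)_{\operatorname{sign}x}\big).\tag{3}$$

For $G$ of order $k$, examples of such prices are

$$k,\qquad k+\gamma\log\det G,\qquad \operatorname{tr}G^p,\qquad \mathbf 1^TG^p\mathbf 1,\qquad k+\sum_{i<j}g(G_{ij}),$$

where $\gamma$ is real, $p$ is an integer, and $g\in C^2[-1,1]$ vanishes at zero. The first gives (P$_0$). The exceptional price will be

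$$\rho(G)=\mathbf 1^TG^{-1}\mathbf 1,\tag{4}$$

which is defined for every invertible Gram matrix.

## III. Properties of the Quadratic Program

The facts in this section are known [1]–[3].

### A. Optimality Conditions

Let $x^*$ have pattern $\sigma$ and residual $r=b-Ax^*$. It solves (QP) if and only if

$$A_\sigma^Tr=h\mathbf 1,\qquad \|A^Tr\|_\infty\le h.\tag{5}$$

For any pattern with $A_\sigma$ of full column rank, define

$$w_\sigma=(A_\sigma^TA_\sigma)^{-1}\mathbf 1,\qquad d_\sigma=A_\sigma w_\sigma ,$$

with $d_0=0$. Thus $d_\sigma$ is the unique vector in the range of $A_\sigma$ with $A_\sigma^Td_\sigma=\mathbf 1$. Let $C_\sigma$ be the closure of $\{x:\operatorname{sign}x=\sigma\}$. Then

$$\|d_\sigma\|_2^2=\rho(A_\sigma^TA_\sigma),\qquad d_\sigma^TAx=\|x\|_1\quad(x\in C_\sigma).\tag{6}$$

By (5), the projection of $r$ on the range of $A_\sigma$ is $hd_\sigma$. The debiased point $\hat x$ therefore satisfies

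$$A\hat x=Ax^*+hd_\sigma .\tag{7}$$

In particular, $\hat x$ has the same pattern as $x^*$ if $w_\sigma>0$ entrywise.

### B. Separability

We call $\sigma$ *separable* if $A_\sigma$ has full column rank and $\|A^Td_\sigma\|_\infty\le1$.

*Lemma 1:* Let $S$ be the support of $\sigma$. Suppose that $\sum_{i\in S\setminus\{j\}}|a_i^Ta_j|$ is at most $\mu_1<1/2$ for $j\in S$, and at most $\mu_2$ for $j\notin S$. Then $A_\sigma$ has full column rank, $w_\sigma>0$, and

$$|a_j^Td_\sigma|\le\frac{\mu_2}{1-\mu_1}\qquad(j\notin S).$$

*Proof:* Write $A_\sigma^TA_\sigma=I+E$, with $\|E\|\le\mu_1$. This matrix is invertible, and $w_\sigma=\mathbf 1-Ew_\sigma$ gives $\|w_\sigma\|_\infty\le1/(1-\mu_1)$. The stated bound follows, and each entry of $w_\sigma$ is at least $1-\mu_1/(1-\mu_1)>0$. □

For a pattern of size $k$ satisfying (2), take $\mu_1=(k-1)M$ and $\mu_2=kM$. The pattern is then separable and $w_\sigma>0$.

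If $A^TA\in\mathcal G_\mu$, both conclusions hold for *every* pattern, and $|a_j^Td_\sigma|<1$ off its support.

## IV. The Criterion Minimized by the Debiased Point

### A. Global Optimality

*Theorem 1:* Let $x^*$ solve (QP). Suppose that its pattern $\sigma$ is separable and that $w_\sigma>0$. Then $\hat x$ minimizes $F_\rho$ over all vectors with a separable pattern, and

$$F_\rho(\hat x)=\|b-Ax^*\|_2^2 .$$

If $|a_j^T(b-Ax^*)|<h$ off the support of $x^*$, the minimizer is unique.

*Proof:* Let $x$ have a separable pattern $\tau$. Put $u=Ax^*$, $v=Ax$ and $q=hd_\tau$. By (5) and (6), we have $r^Tu=h\|x^*\|_1$ and $q^Tv=h\|x\|_1$. Since $b-v=r+(u-v)$,

$$\begin{aligned}F_\rho(x)-\|r\|_2^2&=\|u-v+q\|_2^2+2(r-q)^T(u-v)\\&=\|u-v+q\|_2^2+2\big(h\|x^*\|_1-q^Tu\big)+2\big(h\|x\|_1-r^Tv\big).\end{aligned}\tag{8}$$

The last two terms are nonnegative, because $\|A^Tq\|_\infty\le h$ and $\|A^Tr\|_\infty\le h$. For $x=\hat x$ we have $\tau=\sigma$, and all three terms vanish by (5)–(7).

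Now assume the strict inequalities, and let $x$ be any minimizer. The vanishing of the third term forces $\tau_j\in\{0,\sigma_j\}$ for all $j$. The vanishing of the second gives $A_\sigma^Td_\tau=\mathbf 1$. As $d_\tau$ lies in the range of $A_\sigma$, it equals $d_\sigma$. The first term then gives $Ax=A\hat x$, and hence $x=\hat x$. □

Lemma 1 yields the following consequences.

*Corollary 1:*

1) For any dictionary, if $x^*$ satisfies (2), then $\hat x$ minimizes $F_\rho$ over all $x$ satisfying (2).
2) If $A^TA\in\mathcal G_\mu$, then $\hat x$ minimizes $F_\rho$ over $\mathbb R^m$, for every $b$ and $h$.

No signal model, noise bound, or lower bound on the weights is needed.

### B. Sharpness of the Sparsity Condition

Let $R:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be any penalty, not identically infinite. It may depend on $A$ and $h$, but not on $b$. Suppose that $x_l$ minimizes $\|b_l-Ax\|_2^2+R(x)$ for $l=1,2$. Comparing each minimizer with the other and adding gives the usual monotonicity inequality

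$$(b_2-b_1)^T(Ax_2-Ax_1)\ge0.\tag{9}$$

*Proposition 1:* Let $0<M<1$ and let $k>\frac12(1+1/M)$ be an integer. There are a dictionary of coherence at most $M$ and two observations whose (QP) solutions are unique and have $k$ nonzero entries, but whose debiased points violate (9).

*Proof:* Choose $\kappa$ with $1/(2k-1)<\kappa<\min(M,1/k)$. Take $k+1$ unit atoms with

$$a_i^Ta_j=-\kappa\quad(i<j\le k),\qquad a_i^Ta_{k+1}=\kappa\quad(i\le k).$$

They exist and are independent, since the prescribed Gram matrix has eigenvalues $1+\kappa$ and $1-k\kappa$.

Let $d_1$ and $d_2$ correspond to the positive patterns on $\{1,\dots,k\}$ and $\{1,\dots,k-1,k+1\}$. Then

$$a_{k+1}^Td_1=\frac{k\kappa}{1-(k-1)\kappa}>1.$$

Choose $r$ with $A^Tr=h\mathbf 1$. For $\eta>0$, set

$$b_1=r+\sum_{i<k}a_i+\eta^2a_k,\qquad b_2=r+\sum_{i<k}a_i+\eta a_{k+1}.$$

By (5), the displayed weights solve (QP). By (7), the debiased fits are $b_l-r+hd_l$. The left side of (9) is therefore $h\eta(1-a_{k+1}^Td_1)+O(\eta^2)$, which is negative for small $\eta$. □

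## V. Complexity of the Other Criteria

Fix $\mu$ and $\Pi$. An instance consists of rational $A$, $b$ and $h$, with $A^TA\in\mathcal G_\mu$.

*Theorem 2:* Let $0<\mu\le1/2$, and let $\Pi$ satisfy (A) and (S).

1) If $\Pi=\rho$ on $\mathcal G_\mu$, a minimizer of $F_\Pi$ can be computed in polynomial time.
2) Otherwise, there is $\epsilon=\epsilon(\Pi,\mu)>0$ such that it is NP-hard to estimate $\inf F_\Pi$ within $\epsilon\|b\|_2^2$. It is also NP-hard to find $x$ with $F_\Pi(x)\le\inf F_\Pi+\epsilon\|b\|_2^2$.

Since $F_\Pi(0)=\|b\|_2^2$, part 2 also makes approximation within a factor $1+\epsilon$ NP-hard when $\Pi\ge0$.

Part 1 follows from Corollary 1, because rational convex quadratic programs can be solved exactly in polynomial time [10].

For part 2 we take $h=1$. We first turn any difference between $\Pi$ and $\rho$ into a small problem with exactly two optimal patterns. We then couple copies of this problem along the edges of a graph. The unknown price could cancel the coupling, and we rule this out by having two different observations available.

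For a Gram matrix $G$ and a vector $c$, define

$$\Phi_\Pi(G,c,\sigma)=\Pi(G_\sigma)+\min_{x\in C_\sigma}\big(x^TGx-2c^Tx\big).\tag{10}$$

This is continuous in $(G,c)$. The inner minimum is attained at a unique point, denoted $x_\sigma$. If $G=A^TA$ and $c=A^Tb$, then

$$\inf F_\Pi=\|b\|_2^2+\min_\sigma\Phi_\Pi(G,c,\sigma).\tag{11}$$

We identify a set of indices with the positive pattern on that set, and write $[k]=\{1,\dots,k\}$.

### A. A Problem With Two Optimal Patterns

*Lemma 2:* Suppose that $\Pi\ne\rho$. There are a rational $G\in\mathcal G_\mu$ of some order $k$, distinct sets $U,V\subseteq[k]$, and vectors $c,c'$ with the following properties.

1) For both $c$ and $c'$, the patterns minimizing (10) are exactly $U$ and $V$.
2) The values $\delta,\delta'$ of $x_V-x_U$ for $c,c'$ are nonzero, and $\delta'\ne\pm\delta$.

*Proof:* Put $\Delta=\Pi-\rho$, and let $k$ be the smallest order in which $\Delta$ is not identically zero. By (A), $k\ge2$ and $\Delta(I)=0$. Choose a rational $G'$ of order $k$ with $\Delta(G')\ne0$. Let $\mathcal K\subset\mathcal G_\mu$ be the compact set formed by the segment $[I,G']$ and all its sign changes.

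We first exclude patterns with a negative entry. Let $G=A^TA\in\mathcal K$. For $x\in C_\sigma$, (6) gives

$$\rho(G_\sigma)+x^TGx-2\cdot\mathbf 1^Tx=\|Ax-d_\sigma\|_2^2+2\big(\|x\|_1-\mathbf 1^Tx\big).$$

This vanishes only if $x\ge0$ and $Ax=d_\sigma$. The latter equality forces $\operatorname{sign}x=\sigma$, since $w_\sigma>0$. Thus $\Phi_\rho(G,\mathbf 1,\sigma)>0$ whenever $\sigma$ has a negative entry.

By compactness and Lemma 1, there are $\gamma>0$ and an open neighborhood $\mathcal N$ of $\mathbf 1$ such that, for all $G\in\mathcal K$ and $c\in\mathcal N$:

- $\Phi_\rho(G,c,\sigma)\ge\gamma$ if $\sigma$ has a negative entry;
- $G_S^{-1}c_S>0$ for every nonempty $S\subseteq[k]$.

The continuous function $\max_\sigma|\Delta(G_\sigma)|$ vanishes at $I$ and is positive at $G'$. It therefore takes arbitrarily small positive values at rational points of the segment. After a sign change, we obtain a rational $G\in\mathcal K$ with

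$$\Delta(G)\ne0,\qquad \max_\sigma|\Delta(G_\sigma)|<\eta,$$

where $\eta\in(0,\gamma)$ is as small as we wish.

For $c\in\mathcal N$, a pattern with a negative entry now has $\Phi_\Pi>0$ and loses to the empty pattern. The other patterns have

$$\Phi_\Pi(G,c,S)=f(S)+\begin{cases}\Delta(G),&S=[k],\\0,&S\ne[k],\end{cases}\qquad f(S)=\rho(G_S)-c_S^TG_S^{-1}c_S .\tag{12}$$

*Case $\Delta(G)<0$.* Take $c=\lambda\mathbf 1$ with $\lambda=(1+\Delta(G)/\rho(G))^{1/2}$. Since $\rho(G)\ge1$, this vector lies in $\mathcal N$ for small $\eta$.

We have $f(S)=(1-\lambda^2)\rho(G_S)$. Hence (12) vanishes at $U=\emptyset$ and $V=[k]$, and is positive elsewhere. The same holds at every nearby point $c'$ of the ellipsoid $c'^TG^{-1}c'=\Pi(G)$. Since $k\ge2$, we can take $c'\ne\pm c$. The vectors $\delta=G^{-1}c$ and $\delta'=G^{-1}c'$ have the required property.

*Case $\Delta(G)>0$.* Write $G=A^TA$ and $d=d_{[k]}$. For a small vector $y>0$, put

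$$u=Ay,\qquad b=d+u,\qquad c=A^Tb=\mathbf 1+Gy\in\mathcal N.$$

Let $P_S$ be the orthogonal projector on the span of the atoms in $S$. As $P_Sd=d_S$, we have $f(S)=\|P_Sd\|_2^2-\|P_Sb\|_2^2$.

For $i\notin S$, let $e$ be the unit vector along $(I-P_S)a_i$. Then

$$f(S)-f(S\cup\{i\})=(e^Td+e^Tu)^2-(e^Td)^2.\tag{13}$$

Here $e^Td$ is a positive multiple of $1-a_i^Td_S$, so it is positive by Lemma 1. For $S\ne[k]$, we also have

$$\sum_{i\notin S}y_i\,a_i^T(I-P_S)u=\|(I-P_S)u\|_2^2>0.$$

Thus $e^Tu>0$ for some $i\notin S$, and (13) is positive for this $i$. By (12), no set of size at most $k-2$ is optimal.

For $S=[k]\setminus\{i\}$, denote the unit vector by $e_i$. Then $e_i^Tu=y_i\,e_i^Ta_i$, with $e_i^Ta_i>0$. So (13) depends only on $y_i$, and increases continuously from zero.

For small $0<\zeta<\Delta(G)$, choose $y$ so that (13) equals $\zeta$ for $i=1,2$ and $2\zeta$ for $i>2$. The optimal patterns are then exactly $U=[k]\setminus\{1\}$ and $V=[k]\setminus\{2\}$. Moreover,

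$$A\delta=P_Vb-P_Ub=\sqrt{(e_1^Td)^2+\zeta}\;e_1-\sqrt{(e_2^Td)^2+\zeta}\;e_2 .$$

The vectors $e_1,e_2$ are independent, since $e_1^Ta_2=0<e_2^Ta_2$. Two different values of $\zeta$ therefore give the required $c$ and $c'$. □

### B. Coupling Two Copies

Keep the objects of Lemma 2. For a $(k,k)$-matrix $E$ and patterns $\sigma,\tau$, define

$$L_{\sigma\tau}(E)=\frac{d}{dt}\bigg|_{t=0}\Pi\left(\begin{bmatrix}G&tE\\tE^T&G\end{bmatrix}_{(\sigma,\tau)}\right),\qquad \varphi(\sigma,\tau)=2x_\sigma^TEx_\tau+L_{\sigma\tau}(E).$$

Encode $U$ by $0$ and $V$ by $1$. On these two patterns we can write

$$\varphi(z,z')=\varphi_0+\varphi_1z+\varphi_2z'+Jzz',$$

where

$$J=2\delta^TE\delta+(L_{VV}-L_{UV}-L_{VU}+L_{UU})(E).\tag{14}$$

The last term of (14) is the same for $c$ and $c'$, because the price does not depend on the observation. If $J$ vanished for every $E$ at both $c$ and $c'$, we would obtain $\delta\delta^T=\delta'\delta'^T$. This contradicts Lemma 2.

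Since $J$ is linear in $E$, we may therefore fix one of the two vectors, call it $c$, and a rational $E$ for which $J>0$.

### C. The Reduction

We use the following result [11]. There is $\epsilon_0>0$ for which it is NP-hard to estimate within $\epsilon_0N$ the independence number $\alpha(\Gamma)$ of a graph $\Gamma$ with $N$ vertices and maximum degree three.

Take such a graph and orient its edges arbitrarily. Let $t>0$ be a small rational constant, to be fixed at the end. Constants in $O(\cdot)$ depend on neither $t$ nor $\Gamma$.

*The instance.* Let $\mathbf G_0$ be the direct sum of $N$ copies of $G$. For each edge $p\to q$, let $\mathbf E$ have the block $E$ in position $(p,q)$ and $E^T$ in position $(q,p)$. Its other blocks are zero. Since $\|\mathbf E\|=O(1)$,

$$\mathbf G=\mathbf G_0+t\mathbf E\in\mathcal G_\mu$$

for small $t$. Define $\lambda_p$ by

$$\varphi_1\operatorname{outdeg}(p)+\varphi_2\operatorname{indeg}(p)-2\lambda_p\|\delta\|_2^2=-J/2.\tag{15}$$

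Let block $p$ of the vector $\mathbf c$ be a rational vector within $t^2$ of $c+t\lambda_p\delta$. Only finitely many values of $\lambda_p$ occur, so these blocks can be taken from a fixed list. The reduction never has to evaluate $\Pi$.

A rational $A$ with $A^TA=\mathbf G$ can be found in polynomial time. Compute the rational $LDL^T$ factorization, write each pivot as $\nu/\nu'=\nu\nu'/\nu'^2$, and use the binary expansion of $\nu\nu'$ to express it as a sum of squares. Set $b=A\mathbf G^{-1}\mathbf c$. Then $A^Tb=\mathbf c$ and $\|b\|_2^2=O(N)$.

*Expansion of the criterion.* We claim that, uniformly over all patterns $s=(\sigma_1,\dots,\sigma_N)$,

$$\Phi_\Pi(\mathbf G,\mathbf c,s)=\Psi(s)+O(t^2N),\tag{16}$$

where

$$\Psi(s)=\sum_p\Phi_\Pi(G,c,\sigma_p)+t\sum_{p\to q}\varphi(\sigma_p,\sigma_q)-2t\sum_p\lambda_p\delta^Tx_{\sigma_p}.$$

For the price, apply Taylor's formula at $(\mathbf G_0)_s$. The remainder is $O(t^2N)$ by (S). The first derivative is a sum over edges by linearity. By (A), the contribution of $p\to q$ is $L_{\sigma_p\sigma_q}(E)$.

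For the quadratic part, put $Q(x)=x^T\mathbf Gx-2\mathbf c^Tx$. Let $Q_0$ be the corresponding function for the uncoupled copies of $(G,c)$. Its minimizer on $C_s$ is $x^0=(x_{\sigma_p})_p$. The blocks of $x^0$ are bounded, so $g=\nabla(Q-Q_0)(x^0)$ has norm $O(t\sqrt N)$.

For $x\in C_s$ we have $\nabla Q_0(x^0)^T(x-x^0)\ge0$. Since the eigenvalues of $\mathbf G$ exceed $1/2$,

$$Q(x)\ge Q(x^0)+g^T(x-x^0)+\tfrac12\|x-x^0\|_2^2\ge Q(x^0)-\tfrac12\|g\|_2^2 .$$

Hence $\min_{C_s}Q=Q(x^0)+O(t^2N)$. Expanding $Q(x^0)$ proves (16).

*The minimum of $\Psi$.* Suppose that some $\sigma_p$ is neither $U$ nor $V$, and replace it by $U$. By Lemma 2, the first sum in $\Psi$ decreases by at least a fixed positive amount. The other sums change by $O(t)$, since the degrees are bounded. For small $t$, the replacement decreases $\Psi$.

We may thus restrict attention to $z\in\{0,1\}^N$. By (15),

$$\Psi(z)=\Psi_0+\frac{tJ}{2}\Big(2\sum_{p\to q}z_pz_q-\sum_pz_p\Big),$$

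where $\Psi_0=\Psi(U,\dots,U)$. If both ends of an edge equal one, setting one of them to zero decreases this expression. Therefore $\min\Psi=\Psi_0-tJ\alpha(\Gamma)/2$, and (11) and (16) give

$$\inf F_\Pi=\|b\|_2^2+\Psi_0-\frac{tJ}{2}\,\alpha(\Gamma)+O(t^2N).\tag{17}$$

The number $\Psi_0$ is a sum of $O(N)$ constants from a fixed list. Fixed rational approximations of these constants determine it within $O(t^2N)$. An estimate of $\inf F_\Pi$ within $\epsilon\|b\|_2^2$ thus determines $\alpha(\Gamma)$ within $O((t+\epsilon/t)N)$.

Similarly, suppose that $F_\Pi(x)\le\inf F_\Pi+\epsilon\|b\|_2^2$. Then $\Psi(\operatorname{sign}x)\le\min\Psi+O((t^2+\epsilon)N)$. The two replacements above turn this pattern into an independent set of size at least $\alpha(\Gamma)-O((t+\epsilon/t)N)$.

Take $\epsilon=t^2$, and choose $t$ so small that both errors are below $\epsilon_0N$. This proves Theorem 2. □

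### D. The Role of the Signs and of Smoothness

The usual prices depend on the support alone. For these, hardness holds even when every vector satisfies (2).

*Corollary 2:* Let $\Pi$ satisfy (A) and (S) and be invariant under sign changes of the atoms. It is NP-hard to estimate $\inf F_\Pi$ within $m^{-3}$, even for $h=1$ and dictionaries of $m$ atoms with $M\le m^{-2}$.

*Proof:* Use the reduction with $k=1$, $G=c=E=1$, $U=\emptyset$ and $V=\{1\}$. These are exactly the two optimal patterns. The price of two atoms is an even function of their correlation, so $L_{VV}=0$. It follows that $J=2$, $\lambda_p=1/2$ and $\Psi_0=0$.

All the constants are now rational, and we can take $t=N^{-2}$ and $\mathbf c=(1+t/2)\mathbf 1$. Then $m=N$, and (17) reads

$$\inf F_\Pi=\|b\|_2^2-N^{-2}\alpha(\Gamma)+O(N^{-3}).$$

For large $N$, the stated accuracy determines $\alpha(\Gamma)$. □

We next show that (S) cannot be replaced by a Lipschitz condition. With $|\cdot|$ denoting entrywise absolute value, define on $\mathcal G_{1/20}$

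$$\Pi_*(G)=2k-\mathbf 1^T(I-5|G-I|)^{-1}\mathbf 1=k-\sum_{l\ge1}5^l\,\mathbf 1^T|G-I|^l\mathbf 1 .$$

This price satisfies (A) and ignores the signs, so it differs from $\rho$. The resolvent identity gives $|\Pi_*(G)-\Pi_*(G')|\le Ck\|G-G'\|$.

*Proposition 2:* For $A^TA\in\mathcal G_{1/20}$, the value $\inf F_{\Pi_*}$ can be computed in polynomial time.

*Proof:* Scale so that $h=1$. Write $G=A^TA=I+E$ and $\beta=G^{-1}A^Tb$. We must minimize $\|(I-P_S)b\|_2^2+\Pi_*(G_S)$ over sets $S$.

Let $Z$ be the complement of $S$, and let $\Sigma$ be the Gram matrix of the vectors $(I-P_S)a_j$, $j\in Z$. Their correlations with $b$ form the vector $g=\Sigma\beta_Z$. The Schur complement formula gives

$$|\Sigma-I|\le\Omega:=|E_{ZZ}|+|E_{ZS}|(I-|E_{SS}|)^{-1}|E_{SZ}|,\qquad\|\Omega\|\le1/19.$$

Suppose that $\|\beta_Z\|_\infty>2$. At an index $j$ attaining this norm, $|g_j|>1$. Adding $j$ lowers the residual energy by $g_j^2/\Sigma_{jj}>1$, and raises the price by at most one. Every optimal set therefore contains $S_0=\{j:|\beta_j|>2\}$.

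For $S\supseteq S_0$ we have $\|g\|_\infty\le40/19$. For distinct $i,j\in Z$, the mixed second difference of the residual energy with respect to adding $i$ and $j$ is

$$\frac{g_i^2}{\Sigma_{ii}}+\frac{g_j^2}{\Sigma_{jj}}-\frac{\Sigma_{jj}g_i^2+\Sigma_{ii}g_j^2-2\Sigma_{ij}g_ig_j}{\Sigma_{ii}\Sigma_{jj}-\Sigma_{ij}^2}\le\frac{2(40/19)^2}{(18/19)^2}\,\Omega_{ij}\le10\,\Omega_{ij}.$$

Give a walk the product of the entries of $5|E|$ along it as its weight. The second difference of the price is minus the total weight of the walks in $S\cup\{i,j\}$ that visit both $i$ and $j$. The walks from $i$ to $j$ and from $j$ to $i$ with interior in $S$ already have total weight at least $10\,\Omega_{ij}$.

The criterion is therefore submodular on the sets containing $S_0$. Its values are rational and computable in polynomial time, so it can be minimized in polynomial time [12]. □

## VI. Conclusion

### A. Summary

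Under the sparsity condition (2), solving (QP) and refitting performs exact subset selection, with the size of a representation measured by $\|d_\sigma\|_2^2$. No larger sparsity bound in terms of $M$ guarantees that the debiased point minimizes a penalized least squares criterion. On each class $\mathcal G_\mu$, this measure of size is the only smooth additive price that can be handled exactly in polynomial time, unless P = NP.

### B. Comparison With Other Methods and Results

Hardness is known for the number of nonzero entries [4], [5], for approximate variable selection [6], and for broad classes of coordinatewise concave penalties [7]. These results allow general dictionaries. Theorem 2 concerns prices that depend on the geometry of the selected atoms, holds arbitrarily close to orthogonality, and identifies the exception. We know of no earlier classification of this kind. Encoding a graph in coupled two-state systems is a classical idea [13]. The new step is to obtain the states and a nonzero coupling from an arbitrary difference between $\Pi$ and $\rho$.

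On the positive side, incoherence is known to give approximation guarantees [14], [15]. The constant $\epsilon$ in Theorem 2 must accordingly be small. For example, $k/(1+\mu)\le\rho(G)\le k/(1-\mu)$, so the debiased point solves (P$_0$) within a factor $(1+\mu)/(1-\mu)$. Exact solutions are known under conditions on the observation [5], or under special structure of the Gram matrix [15], [16]. The use of submodularity in Proposition 2 follows [16], where it comes from a sign condition on the quadratic form.

The debiased point has been studied as a two-stage estimator [8], [9], [17], [18]. In those formulations, the second optimization problem depends on the solution of the first. Mikkelsen and Hansen [19] show that its fit jumps in directions normal to the boundaries between selection regions, which is a local sign of a variational description.

The proof of Theorem 1 uses monotonicity of the subdifferential, as in the oracle inequalities of [20]. For a recovered separable pattern, $h^2\rho$ is the noiseless prediction error studied in [21]. Separability of all patterns is closely related to the minimal subgradient condition of [22].

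Fuchs compares (QP) with the orthogonal greedy algorithm, stopped when all correlations are at most $h$. This algorithm violates (9) already for two atoms with $a_1^Ta_2=-\kappa$, where $0<\kappa<1$. Take $0<\eta'<\kappa h$ and a small $\eta>0$. With correlations $(h-\eta,h-\eta)$ it returns zero. With correlations $(h+\eta,h-\eta')$ it selects both atoms, with weights $x_1,x_2>0$. The left side of (9) is $2\eta x_1+(\eta-\eta')x_2$, which is negative for small $\eta$. Thus, for this dictionary, the debiased point minimizes a penalized least squares criterion and the greedy point does not.

### C. Extensions

Partial debiasing [23] also has a criterion. Under the assumptions of Theorem 1 and for $0\le\theta\le1$, the point $\theta x^*+(1-\theta)\hat x$ minimizes

$$\|b-Ax\|_2^2+2\theta h\|x\|_1+(1-\theta)^2h^2\|d_{\operatorname{sign}x}\|_2^2$$

over vectors with a separable pattern. Indeed, this expression minus $\|r\|_2^2$ is the last line of (8) with $q=(1-\theta)hd_\tau$. That line is at least $2\theta h\|x^*\|_1$, with equality at the stated point.

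Proposition 2 shows that further tractable criteria exist among Lipschitz additive prices. We have not classified them.
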